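# First-Order Descente Infinie Is Relatively Complete With Skolemization but Not With Skolem Functions of Bounded Arity

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study inductive theorem proving in first-order logic with a sort of natural numbers and a sort of uninterpreted objects. A proof may use all of true arithmetic, descente infinie along every wellfounded relation on the numbers, and arbitrary positive inductive definitions, but no further sorts. With Skolem functions, these means prove every inductively valid sentence. Our main theorem is that no bound on the arity of the Skolem functions suffices: for every $r$, an explicit sentence is provable with Skolem functions of $r+1$ object arguments, but not with those of at most $r$. Without Skolem functions, not even Ramsey's theorem for triangles in an unbounded linear ordering of the objects is provable.

## 1 Introduction

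This section explains the title and relates it to earlier work. We fix the notion of proof in § 2 and state the results in § 3. A general method for showing unprovability is developed in § 4 and applied in § 5. The conclusion in § 6 is followed by the proofs and the references.

### 1.1 Descente Infinie and Relative Completeness

A proof by *descente infinie* turns each counterexample into one that is smaller in a wellfounded relation. An inductive prover may fail because it lacks a lemma, an auxiliary definition, a fact of arithmetic, or a sufficiently long induction ordering. By Gödel's theorem, an effective prover always lacks something of this kind.

We therefore grant all four resources without restriction and ask whether anything is still missing. If nothing is, we speak of *relative completeness*. A failure of relative completeness is a defect of the logical framework, which better heuristics or stronger arithmetic cannot repair.

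### 1.2 With and Without Skolemization

Wirth (1998) observes that Skolemization combines badly with rigid variables and descente infinie. As a foundation for inductive theorem proving, he replaces Skolem functions with nullary $\delta$-variables and records their dependencies in a variable-condition; cf. also Wirth (2004). In deductive theorem proving, no theorem is lost in this way. In inductive theorem proving, however, a Skolem function can enter a recursive definition or an induction formula, where it stands for unboundedly many choices at once.

**Example 1.1** Let $\Phi_{\rm R}$ be the following statement:

> For each number $t$: if $\prec$ is a strict linear ordering of the objects without a greatest element, and each pair $x\prec y$ has a color below $t$, then there are $x\prec y\prec z$ whose three pairs have a common color.

Let $f$ be a Skolem function for $\forall x.\,\exists y.\,x\prec y$. Iterating $f$ gives an increasing sequence, and Ramsey's theorem for numbers completes the proof. We will see that there is no proof without Skolem functions.

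Hetzl & Vierling (2023) raise the question of how Skolem symbols affect the strength of induction. For the full first-order induction schema, they prove conservativity when all models have definable Skolem functions. A different known gap, between cyclic proofs and explicit induction (Berardi & Tatsuta (2019)), closes when arithmetic is added (Berardi & Tatsuta (2017)). The gaps found here persist under all the additions of § 1.1.

### 1.3 Bounded Arity

The liberalized $\delta$-rule keeps the dependencies of a $\delta$-variable few. We show that Skolem functions with just these dependencies give relative completeness, and that this is optimal at every arity. The lower bound allows Skolem functions for arbitrary lemmas, introduced in any finite alternation with inductive definitions of any arity.

The completeness proof combines classical tools, namely term models and Kleene's normal form; cf. Ito & Tatsuta (2026) for a related use of term models. Our main contribution is the lower bound. It draws on the following earlier ideas:

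- Models that are adequate only for boundedly many variables, and the colorings we use for Example 1.1, go back to Monk (1969, 1971). Cf. also Hirsch & Hodkinson (2002) and Andréka, Németi & Sayed Ahmed (2008).
- Locally invisible parity contradictions are due to Tseitin (1968) and Cai, Fürer & Immerman (1992).
- Forcing with symmetries is the usual way to separate choice principles, cf. Jech (1973).
- Gluing copies of a structure along a reflection group is the "basic construction" described in Davis (2008).

The arity hierarchies of Grohe (1996) concern what fixed-point logics can express. Ours concerns what can be proved, and leaves the arity of fixed points unrestricted.

## 2 Basic Notions and Assumptions

We use classical first-order logic with equality and two sorts, *numbers* and *objects*. There is an *arithmetic symbol* for each function and each relation on $\mathbb N$. A sentence may also contain uninterpreted predicate symbols and uninterpreted object-valued function symbols, with arguments of either sort. It is *relational* if it contains no uninterpreted function symbols.

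A structure is *standard* if its numbers are $\mathbb N$ and the arithmetic symbols have their intended meaning. Its objects form an arbitrary nonempty set. A sentence is *inductively valid* if it holds in all standard structures.

**Definition 2.1 (Provability)** Start with the arithmetic symbols and the symbols of a sentence $\Phi$. Add finitely many new symbols, one after the other, by steps of the following two kinds. Axioms are understood to be universally closed.

**(Def)** Add a predicate symbol $P$ for a formula $F(P;\vec z)$ with free variables among $\vec z$. This formula is built from $P$ and earlier symbols and contains $P$ only positively. The axioms are $F(P;\vec z)\to P(\vec z)$ and the schema
$$\forall\vec z.\,\big(F(A;\vec z)\to A(\vec z)\big)\ \to\ \forall\vec z.\,\big(P(\vec z)\to A(\vec z)\big).$$

**(Sk)** Add a function symbol $f$ for a formula $\exists y.\,B(\vec z,y)$ over earlier symbols, with free variables among $\vec z$, where $y$ is an object variable. The axiom is $(\exists y.\,B(\vec z,y))\to B(\vec z,f(\vec z))$. The *arity* of $f$ is the number of object variables in $\vec z$. Number arguments are not counted.

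The following axioms are always available.

**(Ar)** All true sentences of arithmetic.

**(Ind)** For each wellfounded relation $\lhd$ on $\mathbb N$, the schema
$$\forall t.\,\big(\neg A(t)\to\exists u.\,(u\lhd t\wedge\neg A(u))\big)\ \to\ \forall t.\,A(t).$$

In both schemata, $A$ is any formula of the final signature and may have further free variables.

We call $\Phi$ *$r$-provable* if it is a first-order consequence of such axioms, with all Skolem functions of arity at most $r$. We call it *Skolem-free provable* if no step (Sk) is needed.

Provable sentences are inductively valid, because every standard structure can be expanded to satisfy the axioms.

The definition is independent of the deductive calculus. In particular, it admits Cut and the liberalized $\delta$-rule, and free $\delta$-variables may be parameters of induction formulas. Descente infinie for $\Gamma(\vec x)$ with a numerical weight $w(\vec x)$ is (Ind) for the formula $\forall\vec x.\,(w(\vec x)=t\to\Gamma(\vec x))$. Number-valued Skolem functions need no rule, as they can be defined by taking least witnesses.

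**Definition 2.2 (Degree)** Put $\neg\Phi$ into negation normal form. From the outside inward, replace each subformula $\exists y.\,B$, where $y$ is an object variable, with $B\{y\mapsto f(\vec z)\}$. Here $f$ is new and $\vec z$ lists the variables then free in $\exists y.\,B$. The *degree* of $\Phi$ is the greatest arity of these symbols $f$, or $0$ if there are none.

The object arguments of $f$ correspond to the dependencies recorded by the liberalized $\delta$-rule of Wirth (1998, § 5): the $\gamma$-variables of the principal formula, together with those on which its $\delta$-variables depend.

## 3 Completeness and the Arity Hierarchy

**Theorem 3.1 (Relative Completeness)** *Every inductively valid sentence of degree $r$ is $r$-provable.*

Our counterexamples speak about the grid on the torus $(\mathbb Z/N)^3$, for odd $N\ge3$. From each vertex $(x,y,z)$, where $0\le x,y,z<N$, there start an $x$-edge, a $y$-edge, and a $z$-edge. We give them the numbers $3(N^2z+Ny+x)+i$ for $i=0,1,2$, and say that they belong to *layer* $z$. A face is *horizontal* if it has no $z$-edge.

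There are $N^3$ cubes, and each face lies in two of them. Hence:

$(\ast)$ No set of faces contains an odd number of the faces of every cube.

**Definition 3.2 (The Sentences $\Phi_m$)** Let $m\ge1$, and let $\vec x,\vec y,\vec x_i$ be $m$-tuples of object variables. We use predicates $\mathsf{State}(t,\vec x)$, $\vec x\prec\vec y$, and $\mathsf{Mark}(\vec x_1,\dots,\vec x_4)$. The sentence $\Phi_m$ says that there is no odd $N\ge3$ for which all of the following hold.

1. $\exists\vec x.\ \mathsf{State}(0,\vec x)$.
2. $\forall t,\vec x.\ \big(\mathsf{State}(t,\vec x)\to\exists\vec y.\ (\mathsf{State}(t+1,\vec y)\wedge\vec x\prec\vec y)\big)$.
3. $\prec$ is transitive.
4. Whenever $t_1<\dots<t_{12}$ are the edges of a cube, $\vec x_1\prec\dots\prec\vec x_{12}$, and $\mathsf{State}(t_i,\vec x_i)$ for all $i$, an odd number of the six faces of the cube are marked. Here the face with edges $t_a<t_b<t_c<t_e$ counts as marked if $\mathsf{Mark}(\vec x_a,\vec x_b,\vec x_c,\vec x_e)$.

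The sentence $\Phi_0$ results from $\Phi_1$ by replacing (1)–(3) with $\forall t.\,\exists x.\,\mathsf{State}(t,x)$ and the universal closure of $\mathsf{State}(t,x)\wedge\mathsf{State}(u,y)\wedge t<u\to x\prec y$.

**Theorem 3.3 (Arity Hierarchy)** *For each $m\ge0$, the sentence $\Phi_m$ is inductively valid and has degree $m$. It is $m$-provable even with (Ind) restricted to the usual ordering $<$. However:*

1. *For each $r\ge0$, the sentence $\Phi_{r+1}$ is not $r$-provable.*
2. *$\Phi_0$ is not Skolem-free provable.*

**Theorem 3.4** *The sentence $\Phi_{\rm R}$, with the coloring given by a predicate $\mathsf{Color}(i,x,y)$, is $1$-provable but not Skolem-free provable.*

## 4 View Systems

A valid sentence has no standard counter-model. A given proof, however, uses only some number $d$ of Skolem functions and fewer than some number $k$ of object variables. It can be misled by a family of partial descriptions, called views, that fit together locally.

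In this family, the $j$-th Skolem function will return either one of its arguments or an element of an enumerated set $C_j$. A proof can refer to arbitrarily many elements of $C_j$ by their indices. Thus a view must cover any finite number of these elements, but only $k$ others.

**Definition 4.1 (View System)** A *$(k,d,r)$-view system* for a relational signature consists of the following data, where $0\le j\le j'\le d$.

- A nonempty set $M$ with subsets $\emptyset=C_0\subseteq\dots\subseteq C_d$. A finite set $D\subseteq M$ is *$j$-small* if $|D\setminus C_j|\le k$.
- Groups $G_0\supseteq\dots\supseteq G_d$ of permutations of $M$, where $G_j$ leaves each of $C_1,\dots,C_j$ invariant.
- For each $j$-small $D$, a nonempty set $V_j(D)$ of *views*. The set $V_j(\emptyset)$ is a singleton.
- *Restriction* maps $V_{j'}(D')\to V_j(D)$ for $D\subseteq D'$, whenever both sets are defined. They respect identities and composition.
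- An action of $G_j$ by maps $g:V_j(D)\to V_j(gD)$ that commute with restriction. If $g$ fixes $D$ pointwise, it fixes every view in $V_j(D)$.
- For each view on $D$, truth values for the uninterpreted atoms with arguments from $D$ and $\mathbb N$. Restriction and the actions preserve these values.

We require two properties.

**(Amalgamation)** Let $v\in V_{j'}(D)$ and $w\in V_j(E)$ have the same restriction to $V_j(D\cap E)$. If $U\supseteq D\cup E$ is $j'$-small, then some view in $V_{j'}(U)$ restricts to both.

**(Mobility)** For finite $H,D\subseteq M$ and $b\notin H\cup C_j$, some $g\in G_j$ fixes $H$ pointwise and satisfies $gb\notin D$. If $j<d$ and $|H\setminus C_j|\le r$, then $g$ can be chosen so that also $gb\in C_{j+1}$.

The enumerations of the sets $C_j$ will be generic.

**Definition 4.2 (Condition)** For $X\subseteq M$ with $|X|\le k$, let $\mathbb P_j(X)$ be the set of *conditions* $p=(D_p,v_p,e_p)$ such that

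- $D_p$ is finite and $X\subseteq D_p\subseteq X\cup C_j$,
- $v_p\in V_j(D_p)$, and
- $e_p$ is a finite partial function on $\{1,\dots,j\}\times\mathbb N$ with $e_p(i,t)\in D_p\cap C_i$.

Let $j\le j'$ and $X\subseteq Y$. A condition $p\in\mathbb P_{j'}(Y)$ *extends* $q\in\mathbb P_j(X)$ if $D_p\supseteq D_q$, $e_p\supseteq e_q$, and $v_p$ restricts to $v_q$. The *restriction* $p|_{j,X}\in\mathbb P_j(X)$ consists of the set $D_p\cap(X\cup C_j)$, the restricted view, and the part of $e_p$ with $i\le j$.

Let $\mathbb B_j(X)$ be the complete Boolean algebra of regular open subsets of $\mathbb P_j(X)$. Here a set is open if it is closed under extension.

**Lemma 4.3 (Common Extension)** *Let $j\le j'$, $X\subseteq Y$, and $|Y|\le k$.*

1. *Let $X\subseteq X'$ and $|Y\cup X'|\le k$. Let $p\in\mathbb P_{j'}(Y)$, and let $q\in\mathbb P_j(X')$ extend $p|_{j,X}$. If $D_p\cap D_q\subseteq X\cup C_j$, then $p$ and $q$ have a common extension in $\mathbb P_{j'}(Y\cup X')$.*
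2. *Taking preimages under restriction is a complete embedding $\mathbb B_j(X)\to\mathbb B_{j'}(Y)$.*

We treat these embeddings as inclusions. A condition $p$ *forces* $u\in\mathbb B_j(X)$ if $p|_{j,X}\in u$. Each $g\in G_j$ maps $(D,v,e)$ to $(gD,gv,g\circ e)$, and hence maps $\mathbb B_j(X)$ isomorphically onto $\mathbb B_j(gX)$.

**Lemma 4.4 (Witnesses)** *Let $X\subseteq Y$ and $|Y|<k$. For each $b\in M$ let $u_b\in\mathbb B_j(X\cup\{b\})$. Assume $gu_b=u_{gb}$ for all $g\in G_j$ that fix $X$ pointwise. Let $u$ be the least element of $\mathbb B_j(X)$ above all $u_b$.*

1. *If $p\in\mathbb P_d(Y)$ forces $u$, then, for some $b$, an extension of $p$ in $\mathbb P_d(Y\cup\{b\})$ forces $u_b$.*
2. *If $j<d$ and $|X|\le r$, this $b$ can be taken from $X\cup C_{j+1}$.*
3. *$u$ is also the least element of $\mathbb B_d(Y)$ above all $u_b$.*

From here on, predicate symbols have fewer than $k$ object places, and formulas are relational with fewer than $k$ object variables.

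A *$j$-predicate* $Q$ assigns a value $Q(\vec a,\vec t)\in\mathbb B_j(\{\vec a\})$ to all arguments $\vec a$ from $M$ and $\vec t$ from $\mathbb N$, such that $gQ(\vec a,\vec t)=Q(g\vec a,\vec t)$ for $g\in G_j$. It is then also a $j'$-predicate for $j'\ge j$.

The algebra $\mathbb B_0(X)$ is just the power set of $V_0(X)$. Thus the views interpret each uninterpreted symbol by a $0$-predicate. Equality and the arithmetic symbols keep their real meaning, with values $0$ and $1$.

**Definition 4.5 (Value)** Let all predicate symbols be interpreted by $d$-predicates. Let $A$ be a closed instance of a formula, with $X$ as its set of parameters from $M$. Its *value* $[\![A]\!]\in\mathbb B_d(X)$ is defined recursively. Connectives are Boolean operations. Number quantifiers are joins and meets over $\mathbb N$. For an object variable $y$, the value of $\exists y.\,B(y)$ is the least element of $\mathbb B_d(X)$ above all $[\![B(b)]\!]$ with $b\in M$. Finally, $\forall y$ means $\neg\exists y\neg$.

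**Lemma 4.6 (Soundness)**

1. *A formula whose predicate symbols are interpreted by $j$-predicates defines a $j$-predicate.*
2. *If $Y$ contains the parameters of $\exists y.\,B(y)$ and $|Y|<k$, then $[\![\exists y.\,B(y)]\!]$ is the least element of $\mathbb B_d(Y)$ above all $[\![B(b)]\!]$.*
3. *Consider a proof by the ordinary $\alpha$-, $\beta$-, $\gamma$-, and $\delta$-rules with fewer than $k$ object variables. Each of its sequents, read as a disjunction, has value $1$ under every assignment.*

**Theorem 4.7 (Criterion for Unprovability)** *Let $\Phi$ be relational. Suppose that, for every $d$ and all sufficiently large $k$, some $(k,d,r)$-view system gives $[\![\Phi]\!]=0$. Then $\Phi$ is not $r$-provable. If this is assumed only for $d=0$, then $\Phi$ is not Skolem-free provable.*

## 5 A View System for the Torus

Fix $k\ge1$, $d$, and $r$, and set $m:=r+1$. We build a $(k,d,r)$-view system that refutes $\Phi_m$.

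A state has $r+1$ entries, so a Skolem function of arity $r$ cannot receive a whole state as its arguments. We use this to arrange that every chain of states has a long stretch avoiding $C_d$. The contradiction to $(\ast)$ is then hidden in these stretches.

### 5.1 Chain Structures

**Definition 5.1 (Chain Structure)** A *chain structure* is a set $M$ with the following data.

- Each element has a *time* in $\mathbb N$ and a *level* $\lambda(a)\in\{1,\dots,d,\infty\}$.
- Certain $m$-tuples of distinct elements of equal time are *states*. The time of a state is that of its entries, and its level is their least level. Some state has time $0$.
- Certain pairs of states are *steps*. A step increases the time by $1$, and from each state there is a step.

Connectedness of states refers to steps, taken as undirected edges. Set $C_j:=\{a\mid\lambda(a)\le j\}$. Let $G_j$ be the group of permutations of $M$ that preserve time, states, steps, and each of $C_1,\dots,C_j$.

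**Lemma 5.2** *There is a chain structure that satisfies (Mobility) and the following property.*

**(Sparseness)** *Let $1\le i\le d$. In each connected set of states of level at least $i$, the states of level exactly $i$ have at most $r+1$ different times.*

For the rest of § 5, fix any chain structure with these two properties.

### 5.2 Cells and Sides

Set
$$K:=k^m,\qquad L_j:=(2r+3)^{d-j}(2K+1),\qquad N:=L_0.$$
Then $N$ is odd and $N\ge3$. A state of time $t<3N^3$ *lies over* the edge $t$ of the torus and inherits its layer and direction. Later states have no layer.

For $0\le z\le N$, a *cell of height $z$* is a connected component of the set of states in layers $z-1$ and $z$. Layers $-1$ and $N$ are empty, and cells of different heights count as different. A state in layer $z$ lies in one cell of height $z$ and one of height $z+1$. These two cells are called *adjacent*.

**Lemma 5.3 (Sides)** *There are partial functions $\mathrm{side}_0\subseteq\dots\subseteq\mathrm{side}_d$ from cells to $\mathbb F_2$ with the following properties. A cell is called $j$-settled if $\mathrm{side}_j$ is defined on it.*

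1. *$\mathrm{side}_j$ is invariant under $G_j$.*
2. *Cells of height $0$ are $0$-settled with side $0$, and cells of height $N$ are $0$-settled with side $1$. Every cell containing a state of level at most $j$ is $j$-settled.*
3. *Adjacent $j$-settled cells have the same side.*
4. *For each connected component $Z$ of the $j$-unsettled cells there is a number $a$ such that all heights in $Z$ lie strictly between $a$ and $a+L_j$. Each $j$-settled cell adjacent to $Z$ has either height $a$ and side $0$, or height $a+L_j$ and side $1$.*

### 5.3 Views

We now regard states as the edges of a multigraph. Its nodes are the triples $(x,y,c)$, where $x,y\in\mathbb Z/N$ and $c$ is a cell. A node inherits height, settledness, and side from its cell.

Let the state $s$ lie over an edge starting at $(x,y,z)$. Let $c$ and $c'$ be its cells of heights $z$ and $z+1$. According to its direction, $s$ joins $(x,y,c)$ to
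$$(x+1,y,c),\qquad(x,y+1,c),\qquad\text{or}\qquad(x,y,c').$$
Let $\mathcal Y(D)$ consist of those edges whose entries all lie in $D$, together with their ends. A component of $\mathcal Y(D)$ is *$j$-floating* if it has no $j$-settled node.

**Lemma 5.4** *Let $D$ be $j$-small.*

1. *All $j$-settled nodes in a component of $\mathcal Y(D)$ have the same side.*
2. *On the nodes of a $j$-floating component there are $\mathbb F_2$-valued functions $\xi$ and $\eta$ that change exactly along the $x$-edges and exactly along the $y$-edges, respectively.*

**Definition 5.5 (Views for the Torus)** Let $D$ be $j$-small. A function $\theta$ from the edges of $\mathcal Y(D)$ to $\mathbb F_2$ is *$j$-admissible* if, on each component, it is constant and equals the side of any $j$-settled node. A *configuration* is a pair $(\theta,h)$, where $\theta$ is $j$-admissible and $h$ is any function from the edges to $\mathbb F_2$.

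The set $V_j(D)$ consists of the classes of configurations under the following moves.

**(a)** Choose a $j$-unsettled node, and add $1$ to $h$ on all edges at this node.

**(b)** Choose a $j$-floating component and a function $\xi$ for it. Add $1$ to $\theta$ on this component. For each of its $y$-edges $s$, add to $h(s)$ the common value of $\xi$ at the ends of $s$.

Restriction and the action of $G_j$ are induced by those on functions.

In every view, $\mathsf{State}(t,s)$ means that $s$ is a state of time $t$. The atom $s\prec s'$ means that a nonempty directed sequence of steps leads from $s$ to $s'$. The atom $\mathsf{Mark}(s_1,\dots,s_4)$ is false unless $s_1\prec\dots\prec s_4$ and these states lie over the four edges of a face. In that case its truth value in $\mathbb F_2$ is
$$\mu:=\sum_{i=1}^4h(s_i)+\begin{cases}z+\theta(s_1)&\text{if the face is horizontal and in layer }z,\\0&\text{otherwise.}\end{cases}$$

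**Lemma 5.6** *These data form a $(k,d,r)$-view system. For sufficiently large $k$, statements (1)–(4) of Definition 3.2 have value $1$ in it, for the above $N$.*

## 6 Conclusion

In the two-sorted first-order setting of Definition 2.1, Skolemization is a source of inductive strength that lemmas, inductive definitions, arithmetic, and induction orderings together cannot replace. Each additional object argument proves new theorems. On the positive side, it suffices to Skolemize the input, with the dependencies of the liberalized $\delta$-rule.

The restriction to the given sorts matters. If the objects come with pairing and projection functions, unary Skolem functions simulate all others. Also, the predicate symbols of $\Phi_m$ grow in arity with $m$. We leave open whether the hierarchy is strict over one fixed finite signature.

## 7 The Proofs

**Proof of Theorem 3.1**

Let $\Phi$ be inductively valid and of degree $r$. Perform the steps (Sk) of Definition 2.2, and add a Skolem constant for $\exists y.\,y=y$. Let $\Psi$ be the resulting form of $\neg\Phi$. It logically implies $\neg\Phi$, and the Skolem axioms give the converse. All its object quantifiers are universal.

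Consider the ground object terms built from the finitely many object-valued function symbols, with numbers in the number places. Code them by numbers so that proper subterms have smaller codes. By (Def), introduce $\mathsf{Val}(t,x)$ with the following clauses: if $t$ codes $f(t_1,\dots,t_l,\vec u)$ and $\mathsf{Val}(t_i,x_i)$ for all $i$, then $\mathsf{Val}(t,f(\vec x,\vec u))$.

Suppose that a model $\mathcal A$ of the axioms satisfies $\neg\Phi$. The axioms (Def) make $\mathsf{Val}$ a fixed point of its definition. By (Ind) for $<$, each term code of $\mathcal A$ therefore has exactly one value. These values, together with all numbers of $\mathcal A$, form a substructure. It satisfies $\Psi$, and hence $\neg\Phi$. Pull back its predicates, function graphs, and equality along $\mathsf{Val}$ to definable relations on the numbers.

By (Ar) and (Ind), the numbers of $\mathcal A$ with their parametrically definable subsets form a model of $\mathsf{ACA}_0$. We have shown that this model satisfies the following $\Sigma^1_1$ statement: there is a structure for $\neg\Phi$ whose objects are given by a nonempty set of numbers modulo a congruence. This statement has a set parameter $S$ coding the arithmetic symbols of $\Phi$.

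We use Kleene's normal form (Simpson (2009), Lemma V.1.4). For each $\Sigma^1_1$ formula $\varphi(S)$ there is an arithmetical formula $\vartheta$ such that $\mathsf{ACA}_0$ proves
$$\varphi(S)\ \leftrightarrow\ \exists g.\,\forall i.\,\vartheta(S[i],g[i]).$$
Here $[i]$ denotes the coded initial segment of length $i$.

Apply this to our statement. Let $T$ be the tree of finite sequences $\sigma$ with $\vartheta(S[i],\sigma[i])$ for all $i$ up to the length of $\sigma$. As $\Phi$ is inductively valid, the statement is false over $\mathbb N$. So $T$ has no infinite branch, and the relation "$u\in T$ properly extends $t$" is wellfounded.

In $\mathcal A$, however, $T$ has a definable infinite branch $g$. The formula "$t$ is not an initial segment of $g$" then violates (Ind). Thus $\Phi$ holds in all models of the axioms. **Q.e.d. (Theorem 3.1)**

**Proof of Lemma 4.3**

(1): The assumptions give $D_p\cap D_q=D_p\cap(X\cup C_j)$. On this set, both views restrict to the view of $p|_{j,X}$. The union $D_p\cup D_q$ lies in $Y\cup X'\cup C_{j'}$ and so is $j'$-small. Amalgamate the views on it. Moreover, $e_p\cup e_q$ is a function, because $e_q$ extends the part of $e_p$ with $i\le j$.

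(2): Restriction preserves extension. By (1) with $X'=X$, it has the following *lifting property*: if $q$ extends $p|_{j,X}$, then $p$ has an extension whose restriction extends $q$.

The Boolean complement of a regular open set consists of the conditions with no extension in it. By the lifting property, taking preimages commutes with this operation. It also commutes with arbitrary intersections, so it is a complete homomorphism.

For injectivity it suffices that each $q\in\mathbb P_j(X)$ has an extension in $\mathbb P_{j'}(Y)$. This follows from (Amalgamation) with $D=\emptyset$, $E=D_q$, and $U=D_q\cup Y$. **Q.e.d. (Lemma 4.3)**

**Proof of Lemma 4.4**

The element $u$ exists because the embeddings preserve meets.

(1) and (2): Set $p_0:=p|_{j,X}$, so that $p_0\in u$. For some $b$, a condition $q\in u_b$ extends $p_0$. Otherwise, by the lifting property, the regular open set of conditions incompatible with $p_0$ would lie above all $u_b$. It would then lie above $u$, contradicting $p_0\in u$.

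If $b\in X\cup C_j$, then $D_q\subseteq X\cup C_j$, and Lemma 4.3(1) gives a common extension of $p$ and $q$.

Otherwise set $H:=D_q\setminus\{b\}$. Then $X\subseteq D_{p_0}\subseteq H\subseteq X\cup C_j$. By (Mobility), some $g\in G_j$ fixes $H$ pointwise and has $gb\notin D_p$. Under the assumptions of (2), we can also require $gb\in C_{j+1}$.

Now $gq$ lies in $u_{gb}$ and extends $gp_0=p_0$. Furthermore, $D_{gq}\cap D_p\subseteq H$. By Lemma 4.3(1), $p$ and $gq$ have a common extension, so $gb$ is the required element.

(3): Let $w\in\mathbb B_d(Y)$ lie above all $u_b$. If a condition forced $u\wedge\neg w$, then by (1) some extension would force $u_b\wedge\neg w=0$. Hence $u\le w$. **Q.e.d. (Lemma 4.4)**

**Proof of Lemma 4.6**

(1) and (2) follow by induction on formulas. Connectives and number quantifiers are handled by completeness of the embeddings. For an object quantifier, apply Lemma 4.4(3) to $u_b:=[\![B(b)]\!]$. It shows that the least upper bound is the same in $\mathbb B_j(X)$, $\mathbb B_d(X)$, and $\mathbb B_d(Y)$. Its definition in $\mathbb B_j(X)$ is equivariant under $G_j$.

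(3): Axioms and propositional rules are sound in every Boolean algebra. The rules for number quantifiers are sound for joins and meets. The $\gamma$-rule for objects is sound because $[\![B(b)]\!]\le[\![\exists y.\,B(y)]\!]$.

Consider a $\delta$-step that reduces $\Gamma,\neg\exists y.\,B(y)$ to $\Gamma,\neg B(y')$, where $y'$ is not free in the former sequent. Fix an assignment, and let $Y$ be the set of parameters of the former sequent. By the induction hypothesis, $[\![B(b)]\!]\le[\![\Gamma]\!]$ for all $b$. By (2), $[\![\exists y.\,B(y)]\!]\le[\![\Gamma]\!]$, as required. **Q.e.d. (Lemma 4.6)**

**Proof of Theorem 4.7**

Suppose that $\Phi$ is provable with Skolem functions $f_1,\dots,f_d$ of arity at most $r$, introduced in this order. The Skolem-free case is $d=0$.

*Removing the function symbols.* We treat $f_1,\dots,f_d$ in turn. Let $f_i$ belong to $\exists y.\,B_i(\vec z,y)$, from which the earlier Skolem functions have already been removed. Let $x_1,\dots,x_l$ be the object variables in $\vec z$, so that $l\le r$. Introduce a predicate symbol $\mathsf{Enum}_i$ with the axioms

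**(E1)** $\forall t.\ \exists!y.\ \mathsf{Enum}_i(t,y)$,

**(E2)** $\big(\exists y.\,B_i(\vec z,y)\big)\ \to\ \bigvee_{\nu=1}^lB_i(\vec z,x_\nu)\ \vee\ \exists t,y.\,\big(\mathsf{Enum}_i(t,y)\wedge B_i(\vec z,y)\big)$.

Consider the list $x_1,\dots,x_l$ followed by the enumerated objects. Define $f_i(\vec z)$ as its first member that satisfies $B_i$. If there is none, take the object with index $0$. By (E1) and (Ind) for $<$, this is a first-order definition of a total function. By (E2), it satisfies the Skolem axiom.

Remove $f_i$ from all later defining formulas by existential quantification over its graph. This preserves positivity. Every model of the new axioms expands, by these definitions, to a model of the old ones.

Hence $\Phi$ follows from finitely many relational axioms of the kinds (Ar), (Ind), (Def), (E1), and (E2), together with equality axioms. By completeness of the sequent calculus, there is a proof of the sequent consisting of $\Phi$ and the negations of these axioms. Choose $k$ greater than all arities and greater than the number of object variables in this proof and in the defining formulas. Take it large enough for the assumed view system to exist.

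*Interpreting the new symbols.* Let $\mathsf{Enum}_i(t,a)$ be the least regular open set containing $\{p\in\mathbb P_i(\{a\})\mid e_p(i,t)=a\}$. This is an $i$-predicate.

Suppose that $P$ is introduced by (Def) after exactly $j$ Skolem steps. Inductively, all earlier symbols are interpreted by $j$-predicates. The $j$-predicates with the argument sorts of $P$ form a complete lattice. By Lemma 4.6(1) and positivity, $Q\mapsto[\![F(Q;\cdot)]\!]$ is a monotone operator on this lattice. Interpret $P$ by its least fixed point.

In particular, $B_i$ defines an $(i-1)$-predicate.

*Checking the axioms.* We show that each axiom has value $1$. It suffices to treat the instances of its universal closure. For (Ar) and the equality axioms this is immediate.

(Ind): Let $u$ be the value of the premise. Then
$$u\wedge\neg[\![A(t)]\!]\ \le\ \bigvee_{t'\lhd t}\big(u\wedge\neg[\![A(t')]\!]\big).$$
By wellfounded induction on $\lhd$, the left side is $0$ for all $t$.

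(Def): The first axiom holds at a fixed point. For the schema, fix the further parameters of $A$, and let $u$ be the value of the premise. Call a $j$-predicate $Q$ *good* if $u\wedge Q(\vec c)\le[\![A(\vec c)]\!]$ for all arguments $\vec c$.

For good $Q$, induction on the negation normal form of $F$ gives
$$u\wedge[\![F(Q;\vec c)]\!]\le[\![F(A;\vec c)]\!].$$
The steps for object quantifiers use Lemma 4.6(2) and its dual, with the further parameters of $A$ included in $Y$. By the choice of $u$, the operator thus preserves goodness. Arbitrary joins of good predicates are good. The least fixed point is reached by transfinite iteration from $0$, so it is good.

(E1): If $d>0$, then $C_1\ne\emptyset$ by (Mobility). By (Amalgamation), an element of $C_i$ can be added to any condition. Hence the conditions with $e_p(i,t)$ defined are dense, which gives existence. A condition forcing both $\mathsf{Enum}_i(t,a)$ and $\mathsf{Enum}_i(t,a')$ has an extension $p$ with $a=e_p(i,t)=a'$. This gives uniqueness.

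(E2): Let $X$ be the set of objects assigned to $\vec z$, so that $|X|\le r$. Let $p\in\mathbb P_d(X)$ force the premise. Apply Lemma 4.4(2) with $j=i-1$. It gives $b\in X\cup C_i$ and an extension $p'$ of $p$ that forces $B_i(\vec z,b)$. As $b\in X\cup C_d$, we have $p'\in\mathbb P_d(X)$.

If $b\notin X$, extend $e_{p'}$ by $(i,t)\mapsto b$ for an unused $t$. In either case we obtain an extension of $p$ that forces the conclusion. By regularity, $p$ itself forces the conclusion.

Lemma 4.6(3) now gives $[\![\Phi]\!]=1$. This contradicts $[\![\Phi]\!]=0$, since $\mathbb P_d(\emptyset)$ is nonempty. **Q.e.d. (Theorem 4.7)**

**Proof of Lemma 5.2**

Start with $\mathbb N\times\{1,\dots,m\}$, with one state for each time, steps between consecutive states, and all levels $\infty$. This structure satisfies (Sparseness). We describe an extension $M\subseteq M^+$ that depends on a number $j\le d$.

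*Gluing copies.* Let $W$ be the free product of groups of order $2$, with one generator $\tau=(H,b)$ for each finite $H\subseteq M$ and each $b\in M\setminus H$. Let $M^+$ be the quotient of $W\times M$ by the identifications
$$(w\tau,a)\sim(w,a)\qquad\text{for }\tau=(H,b)\text{ and }a\in H.$$
Write $[w,a]$ for the class of $(w,a)$. Then $[w,a]=[w',a']$ holds exactly if $a=a'$ and every letter $(H,b)$ of the reduced word for $w^{-1}w'$ has $a\in H$.

Each $w$ gives a copy $\{[w,a]\mid a\in M\}$ of $M$. The times, states, and steps of $M^+$ are those of the copies. We identify $M$ with the copy for $w=1$. The *fold* $[w,a]\mapsto a$ preserves times, states, and steps.

*Levels.* Call $\tau=(H,b)$ *effective* if $j<d$, $|H\setminus C_j|\le r$, and $b\notin C_j$. For such $\tau$ set
$$\lambda_\tau(a):=\begin{cases}\lambda(a)&\text{if }a\in H\cup C_j,\\j+1&\text{if }a=b,\\\infty&\text{otherwise.}\end{cases}$$
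The level of $[w,a]$ is $\lambda_\tau(a)$ if the reduced word for $w$ begins with an effective letter $\tau$. Otherwise it is $\lambda(a)$.

This is well defined. Indeed, $w$ and $w\tau$ have the same first letter unless they are $1$ and $\tau$, and $\lambda_\tau$ agrees with $\lambda$ on $H$. Elements of $M$ keep their levels. For $i\le j$, the new set $C_i$ is the preimage of the old one under the fold.

*Claim 1:* For each $i$, every $g\in G_i$ extends to an element of the group $G_i$ of $M^+$.

*Proof of Claim 1:* Let $g$ act on $W$ by $(H,b)\mapsto(gH,gb)$, and set $g[w,a]:=[gw,ga]$. This preserves times, states, and steps. For $i\le j$, it preserves $C_1,\dots,C_i$ because it commutes with the fold. For $i>j$, the action preserves effectiveness. Moreover, for each $i'\le i$ we have $\lambda_{g\tau}(ga)\le i'$ exactly if $\lambda_\tau(a)\le i'$. So again $C_1,\dots,C_i$ are preserved. Q.e.d. (Claim 1)

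*Claim 2:* For each $\tau=(H,b)$, some element of the group $G_j$ of $M^+$ fixes $H$ pointwise and moves $b$ out of $M$. If $\tau$ is effective, the image of $b$ has level $j+1$.

*Proof of Claim 2:* Take $[w,a]\mapsto[\tau w,a]$. This map permutes the copies and does not change the fold, so it belongs to $G_j$. We have $[\tau,a]=[1,a]$ for $a\in H$, whereas $[\tau,b]\notin M$. For effective $\tau$, the level of $[\tau,b]$ is $\lambda_\tau(b)=j+1$. Q.e.d. (Claim 2)

*Claim 3:* If $M$ satisfies (Sparseness), so does $M^+$.

*Proof of Claim 3:* Let $S$ be a connected set of states of level at least $i$. If $i\le j$, the fold preserves both "level at least $i$" and "level exactly $i$". The bound for $S$ then follows from that for its image.

Let $i>j$. For an effective $\tau=(H,b)$, let the *$\tau$-branch* consist of the copies whose reduced words begin with $\tau$. By the description of equality in $M^+$, an element shared between this branch and a copy outside it lies in $H$.

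A state of level greater than $j$ has $r+1$ distinct entries outside $C_j$, whereas $|H\setminus C_j|\le r$. So no such state is shared. Each step lies in a single copy. Hence $S$ either stays within one effective branch, or uses only copies outside all effective branches.

In the second case, the fold preserves all levels on $S$, and the bound follows as before. In the first case, each state of level $i$ has an entry that folds into $(H\setminus C_j)\cup\{b\}$. This set has at most $r+1$ elements, and hence at most $r+1$ times. Q.e.d. (Claim 3)

Now iterate the extension $\omega$ times, using each $j\le d$ infinitely often, and take the union. A violation of (Sparseness) would appear at a finite stage, which Claim 3 excludes.

For (Mobility), choose a stage that contains $H$, $D$, and $b$, and whose next extension uses $j$. Claim 2 gives the required permutation of that extension. By Claim 1 it extends through all later stages. **Q.e.d. (Lemma 5.2)**

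**Proof of Lemma 5.3**

We define the sides and the numbers $a$ by induction on $j$, both invariantly under $G_j$. For $j=0$, settle just the cells of heights $0$ and $N$, and take $a=0$.

Let $j<d$, and let $Z$ be a component of the $j$-unsettled cells, with its number $a$. By (2), all states in the cells of $Z$ have level at least $j+1$. They form a connected set, because cells are connected and adjacent cells share a state. By (Sparseness), those of level $j+1$ have at most $r+1$ times. They therefore lie in cells of at most $2r+2$ heights.

One of the $2r+3$ disjoint open intervals
$$\big(a+iL_{j+1},\ a+(i+1)L_{j+1}\big),\qquad0\le i<2r+3,$$
contains none of these heights. Let $(a',a'+L_{j+1})$ be the lowest such interval. Within $Z$, give side $0$ to the cells of height at most $a'$, and side $1$ to those of height at least $a'+L_{j+1}$. Assign $a'$ to all components of what remains of $Z$.

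This construction is invariant under $G_{j+1}$, which gives (1). The choice of the interval gives (2).

Among the cells in $Z$ or adjacent to $Z$, those of side $0$ now have height at most $a'$. Those of side $1$ have height at least $a'+L_{j+1}$, and the unsettled ones lie strictly between. The heights of adjacent cells differ by $1$, and $L_{j+1}\ge3$. This gives (3) and (4). **Q.e.d. (Lemma 5.3)**

**Proof of Lemma 5.4**

An edge with a $j$-unsettled end is a state in a $j$-unsettled cell. By Lemma 5.3(2), all its entries lie in $D\setminus C_j$. Hence $\mathcal Y(D)$ has at most $K$ such edges.

(1): Suppose that a simple path joins settled nodes of different sides. Passing to a subpath, we may assume that all inner nodes are unsettled. Consecutive nodes have equal or adjacent cells. So by Lemma 5.3(3) there is an inner node, and the cells of all inner nodes lie in one component of the unsettled cells.

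By Lemma 5.3(4), the heights of the two ends differ by $L_j$. The path thus has at least $L_j>K$ edges, each with an unsettled end. This is impossible.

(2): A floating component has at most $K<N$ edges. Along a simple cycle in it, the total displacement in direction $x$ is a multiple of $N$, and hence is $0$. So each cycle has an even number of $x$-edges, and $\xi$ exists. The same argument gives $\eta$. **Q.e.d. (Lemma 5.4)**

**Proof of Lemma 5.6**

Admissible functions exist by Lemma 5.4(1), so $V_j(D)$ is nonempty. For $D=\emptyset$ there is just one configuration.

*Claim 1:* Each view has a representative with any prescribed admissible $\theta$. Two representatives with the same $\theta$ differ by moves (a).

*Proof of Claim 1:* Admissible functions can differ only on floating components, where move (b) changes them. This proves the first statement.

Each move adds a fixed vector over $\mathbb F_2$, so moves commute. If a sequence of moves leaves $\theta$ unchanged, it contains an even number of moves (b) on each component. Two such moves either cancel or, if their functions $\xi$ differ, add $1$ on all $y$-edges of the component. The latter is also the effect of the moves (a) at all nodes with $\eta=1$. Q.e.d. (Claim 1)

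*Claim 2:* Restriction and the actions are well defined and have the required properties.

*Proof of Claim 2:* Let $j\le j'$ and $D\subseteq D'$. As $\mathrm{side}_j\subseteq\mathrm{side}_{j'}$, a $j'$-admissible function restricts to a $j$-admissible one.

A $j'$-unsettled node is $j$-unsettled. So a move (a) restricts to a move (a) or has no effect. A move (b) restricts to moves (b) on the components of $\mathcal Y(D)$ inside the chosen component, all of which are $j$-floating.

The group $G_j$ preserves times, steps, and $\mathrm{side}_j$. It therefore maps configurations to configurations and moves to moves, compatibly with restriction. A permutation that fixes $D$ pointwise fixes every edge of $\mathcal Y(D)$, and thus every configuration. Q.e.d. (Claim 2)

*Claim 3:* (Amalgamation) holds.

*Proof of Claim 3:* Choose a $j'$-admissible $\theta$ on $\mathcal Y(U)$. By Claim 1, we can represent $v$ and $w$ by the restrictions of $\theta$, together with functions $h_v$ and $h_w$.

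On $\mathcal Y(D\cap E)$, these configurations represent the same element of $V_j(D\cap E)$. By Claim 1 they differ by moves (a) at $j$-unsettled nodes. Apply the moves at these nodes to $h_w$ in $\mathcal Y(E)$. This does not change $w$.

Now $h_v$ and $h_w$ agree on the edges of $\mathcal Y(D\cap E)$, which are exactly the common edges of $\mathcal Y(D)$ and $\mathcal Y(E)$. Extend their union by $0$ to a function $h$ on $\mathcal Y(U)$. The class of $(\theta,h)$ restricts to $v$ and $w$. Q.e.d. (Claim 3)

*Claim 4:* The value $\mu$ is invariant under moves.

*Proof of Claim 4:* Suppose that $s\prec s'$ and both states lie in layers $z-1$ and $z$. The states on a directed path between them have intermediate times, so they lie in these layers too. Hence $s$ and $s'$ lie in the same cell of height $z$.

It follows that four states $s_1\prec\dots\prec s_4$ over a face form a $4$-cycle in $\mathcal Y(D)$. The only exception is a face whose $z$-edges wrap around from layer $N-1$ to layer $0$. There, three of the states form a path with both ends at height $N$, and the fourth has both ends at height $0$.

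In all cases, each unsettled node meets an even number of the four edges. So moves (a) preserve $\mu$.

A move (b) can affect only a $4$-cycle that lies in the chosen floating component. If the face is horizontal, its two $y$-edges have different values of $\xi$. Then $\sum h(s_i)$ and $\theta(s_1)$ both change by $1$. Otherwise the face has either no $y$-edges, or two with the same value of $\xi$. Then $\sum h(s_i)$ does not change. Q.e.d. (Claim 4)

The truth values of atoms are evidently preserved by restriction and by the actions. (Mobility) holds by assumption. So we have a view system.

Statements (1)–(3) of Definition 3.2 are true in the chain structure. Their atoms do not depend on the view, so they have value $1$.

For statement (4), take a chain of twelve states over a cube whose bottom face is in layer $z$. Take any configuration on their entries, and add $\mu$ over the six faces. Each value of $h$ occurs twice and cancels.

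If $z<N-1$, the twelve edges are connected, so $\theta$ is constant on them. The sum is $(z+\theta)+(z+1+\theta)=1$.

If $z=N-1$, the bottom face is connected to nodes of height $N$ and so has $\theta=1$. The top face is in layer $0$ and has $\theta=0$. The sum is $(N-1)+1=1$ in $\mathbb F_2$, because $N$ is odd.

Thus every instance of (4) is true in every view, and (4) has value $1$. **Q.e.d. (Lemma 5.6)**

**Proof of Theorem 3.3**

For $m\ge1$, the existential object quantifiers of $\neg\Phi_m$ are those in statements (1) and (2). They give Skolem constants and Skolem functions with the arguments $t,\vec x$. So the degree is $m$. For $\Phi_0$ there is one Skolem function, and its only argument is a number.

Assume $\neg\Phi_m$. For $m\ge1$, use (Def) to define the sequence $s_0,s_1,\dots$ obtained by iterating the Skolem functions. For $m=0$, the Skolem function itself is such a sequence. Ordinary induction gives $\mathsf{State}(t,s_t)$, and $s_t\prec s_u$ for $t<u$.

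Again by ordinary induction, the set of faces marked along this sequence is coded by a number. By statement (4), it contradicts $(\ast)$, which for coded sets is an axiom (Ar). So $\Phi_m$ is $m$-provable with (Ind) for $<$ only. In particular, it is inductively valid.

(1): By Lemmas 5.2 and 5.6, for every $d$ and all sufficiently large $k$ there is a $(k,d,r)$-view system with $[\![\Phi_{r+1}]\!]=0$. Apply Theorem 4.7.

(2): Let $r=d=0$ and $M:=\mathbb N\times\mathbb N$, with the first coordinate as time. Make each element a state, and make all pairs with consecutive times steps. (Sparseness) is vacuous, and (Mobility) holds by transposing elements of equal time.

The two statements that replace (1)–(3) in $\Phi_0$ are true in this chain structure. By Lemma 5.6, statement (4) has value $1$. So $[\![\Phi_0]\!]=0$, and Theorem 4.7 applies. **Q.e.d. (Theorem 3.3)**

**Proof of Theorem 3.4**

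By Ramsey's theorem, $\Phi_{\rm R}$ is inductively valid. Its degree is $1$, so it is $1$-provable by Theorem 3.1.

For the lower bound, let $d=0$ and $M:=\mathbb Q$. Let $\prec$ be the usual ordering and $G_0$ its automorphism group. Then (Mobility) holds. For $|D|\le k$, let $V_0(D)$ be the set of colorings of the pairs in $D$ with colors below $k^2$ and without monochromatic triangles.

To amalgamate colorings of $D$ and $E$ on $U$, give each pair that is not yet colored a new color of its own. There are enough colors, because $U$ has fewer than $k^2$ pairs. A triangle with a new pair is not monochromatic. Every other triangle lies within $D$ or within $E$.

The assumptions on $\prec$ are true in $\mathbb Q$. In every view, each pair has a color below $k^2$, and no triangle is monochromatic. So, for large $k$, the instance $t=k^2$ of $\Phi_{\rm R}$ has value $0$. Apply Theorem 4.7. **Q.e.d. (Theorem 3.4)**
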